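# Minimax M-estimation of a trend under strong dependence and infinite variance: symmetric innovations and an unknown smooth filter

Claude

*Autonomous unpublished manuscript*

**Abstract** A regression function of Hölder order $s\ge1$ is estimated at an interior point from equispaced data with linear process errors. The innovations are symmetric with tail index $\alpha\in(0,2)$. The filter is unknown and invertible, and its coefficients decay like $j^{-\beta}$, $\beta>1/\alpha$, with matching bounds on sufficiently many differences. A two-stage M-estimator, tuned to these orders, is shown to converge, up to slowly varying factors, at the rate
$$n^{-s\gamma/(s+\gamma)}+n^{-(\beta-1/\alpha)(s+1/\alpha)/(s+\beta)},\qquad \gamma=\min(\beta,1)-1/2 .$$
It is asymptotically normal when the first term dominates. If the innovations have finite Fisher information, this is the minimax rate. For $s=2$ it is polynomially faster than the rate of the local linear M-estimator in both long-memory regimes where that estimator is known to have a stable limit.

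**Keywords** Heavy tails · Long memory · M-estimation · Minimax rate · Trend estimation

## 1 Introduction

Throughout, $\{\xi_j,j\in\mathbf Z\}$ are independent copies of a symmetric random variable whose tail $\bar F(x)=P(|\xi_0|>x)$ is regularly varying with index $-\alpha$, $0<\alpha<2$. The largest of $n$ such variables has order $q(n)$, where
$$q(x)=\max\{1,\ \inf\{y\ge0:\bar F(y)\le1/x\}\}.$$
We observe
$$Y_i=m(x_i)+\varepsilon_i,\qquad \varepsilon_i=\sum_{j\ge0}a_j\xi_{i-j},\qquad x_i=i/n,\quad 1\le i\le n,\tag{1}$$
and estimate $m$ at a point $x_0\in(0,1)$. The coefficients $a_j$ are unknown and of order at most $\bar a(j)=j^{-\beta}l(j)$. Here $\beta>1/\alpha$, and $l$ is positive, continuous and slowly varying on $[1,\infty)$.

With finite variance, linear smoothers attain the optimal rate. For a function of smoothness $s$ this is $n^{-s\gamma/(s+\gamma)}$ with $\gamma=\min(\beta,1)-1/2$, apart from slowly varying factors; see Hall and Hart (1990) and Feng and Beran (2013). Under infinite variance, Peng and Yao (2004) studied the local least absolute deviations estimator, and Chan and Zhang (2009) treated local linear M-estimators with a general convex loss. In the latter paper the stochastic error at bandwidth $h$ has order $(nh)^{-\gamma_0}$, again up to slowly varying factors, where
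$$\gamma_0=\begin{cases}1/2,&\beta>2/\alpha\quad\text{(normal limit)},\\ \beta-1/\alpha,&1/\alpha<\beta<1\quad\text{($\alpha$-stable limit)},\\ 1-1/(\alpha\beta),&\alpha>1,\ 1<\beta<2/\alpha\quad\text{($\alpha\beta$-stable limit)}.\end{cases}\tag{2}$$
The best resulting rate is $n^{-2\gamma_0/(2+\gamma_0)}$. Behind (2) are the limit theorems of Koul and Surgailis (2001), Surgailis (2002) and Wu (2003) for sums of a bounded function of $\varepsilon_i$. Such theorems have since been extended to $\alpha\le1$ by Honda (2009) and Liu et al. (2023), and to the lines $\beta=1$ and $\alpha\beta=2$ by Xiong et al. (2025). They do not say whether the slow rates in (2) are forced by the model, and we know of no minimax result for (1) that answers this question.

We show that these rates can be improved, and we find the best possible ones. Suppose that the filter is invertible and that sufficiently many differences of $a_j$ obey the natural bounds (condition 4 below). Then an estimator which does not know the filter attains the rate $r_{1n}+r_{2n}$, where
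$$r_{1n}=n^{-s\gamma/(s+\gamma)+o(1)},\qquad r_{2n}=n^{-(\beta-1/\alpha)(s+1/\alpha)/(s+\beta)+o(1)}.\tag{3}$$
The exact sequences are given in (5). The second term is attained up to a factor that may grow arbitrarily slowly, which suffices to identify the minimax order. The first term is the finite-variance rate, and the limit is normal when it dominates. No estimator improves on $r_{2n}$, and none improves on $r_{1n}$ if $\xi_0$ has finite Fisher information. The results hold for all $0<\alpha<2$ and $\beta>1/\alpha$.

The idea is as follows. A bounded score limits the influence of one observation, but a large innovation displaces many observations. Its effect should therefore be estimated and subtracted. The response to one of the largest innovations in the sample reveals the filter, up to the lag at which this response can be mistaken for a trend. That lag determines $r_{2n}$.

Several ingredients come from earlier work. Large values of a heavy-tailed moving average reproduce its filter (Davis and Resnick 1985), and large innovations speed up autoregressive M-estimation (Davis et al. 1992). Prewhitening in nonparametric regression was studied by Xiao et al. (2003), and likelihood theory for long-memory regression by Hallin et al. (1999). Robust location estimates on short blocks were used by Brown et al. (2008). We also use a convexity argument in the manner of Pollard (1991), and the method of two fuzzy hypotheses (Tsybakov 2009, Chap. 2). The letters $c$ and $C$ stand for positive constants that may change from line to line.

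## 2 Two-stage M-estimator

Filters vanish at negative lags. We write $*$ for convolution, $\delta$ for the identity filter, and $\nabla f_j=f_j-f_{j-1}$. Put
$$A(z)=\sum_{j\ge0}a_jz^j,\qquad S(x)=1+\int_1^x\bar a(y)\,dy .$$
The function $S$ is regularly varying with index $d=(1-\beta)_+<1/2$. Fix $s\ge1$ and let $\nu=\lceil s\rceil-1$. Our conditions are these.

1. $m$ belongs to the class $\mathcal H$ of functions on $[0,1]$ with $\max_{k\le\nu}\|m^{(k)}\|_\infty\le C_1$ and $|m^{(\nu)}(x)-m^{(\nu)}(y)|\le C_1|x-y|^{s-\nu}$.
2. The kernel $K\ge0$ has bounded variation, vanishes outside $[-1,1]$ and integrates to one.
3. The loss $\rho$ is even, convex and non-constant, with bounded right derivative $\varphi$.
4. The filter belongs to the class $\mathcal A(C_0)$ defined by $a_0=1$ and
$$|\nabla^ka_j|\le C_0j^{-k}\bar a(j)\quad(j\ge1,\ 0\le k\le k_0),\qquad |A(z)|\ge C_0^{-1}S\Big(\frac2{|1-z|}\Big)\quad(|z|<1).\tag{4}$$

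The integer $k_0$ is specified in the theorems. For every $k_0$, condition 4 holds with $l=1$ and large $C_0$ for causal invertible fractional ARIMA filters with $0<d<1-1/\alpha$. It also holds for $a_j=(1+j)^{-\beta}$. In that case $A$ has no zero in the closed disc because the coefficients decrease strictly, and $zA(z)$ is a polylogarithm, whose modulus near $1$ has the required order.

Define $N_*$ and $L_*$, up to asymptotic equivalence, and the two rates by
$$\Big(\frac{N_*}n\Big)^s\sim\frac{S(N_*)}{\sqrt{N_*}},\qquad\Big(\frac{L_*}n\Big)^s\sim q(n)\bar a(L_*),\qquad r_{1n}=\Big(\frac{N_*}n\Big)^s,\qquad r_{2n}=q(L_*)\bar a(L_*).\tag{5}$$
Then $N_*=n^{s/(s+\gamma)+o(1)}$ and $L_*=n^{(s+1/\alpha)/(s+\beta)+o(1)}$, which gives (3).

The estimator uses a bandwidth $h=N/n$, an integer lag $L$ and a clipping level $\tau$. Put
$$\kappa=\frac{\sqrt L}{S(L)}\{(L/n)^s+q(n)\bar a(L)\},\qquad R_n=\frac{q(L)}{q(n)}\{(L/n)^s+q(n)\bar a(L)\}.$$
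For a fixed $\eta\in(0,1)$ we require
$$\begin{gathered}N\to\infty,\qquad N\le L,\qquad n^\eta N_*\le L\le n^{1-\eta},\\ L(L/n)^s=o(S(L)q(n)),\qquad \kappa=o(\tau),\qquad \tau\le n^{\alpha\eta/15}\kappa.\end{gathered}\tag{6}$$

*First stage.* Let $p=\lceil4(\beta+2)/(\alpha\eta)\rceil$. Split $\{1,\dots,L\}$ into the cells on which $\lfloor n^{\alpha\eta/4}\log j\rfloor$ is constant. Let $V$ be the space of filters supported on $\{1,\dots,L\}$ that are polynomials of degree less than $p$ on each cell.

Let $\widehat T$ be the first maximizer of $|Y_t|$ over the integers in $\mathcal C=[nx_0/4,nx_0/2]$, and put $\widehat t=L\lfloor\widehat T/L\rfloor$. Write $W(t_1)$ for the integers in $(t_1-2L,t_1+3L]$. Let $H$ be Huber's loss, with $H(0)=0$ and derivative $\psi(x)=\max\{-\tau,\min(x,\tau)\}$. Choose a measurable minimizer $(\widehat v,\widehat P)$ of
$$\sum_{t\in W(\widehat t)}H\big(Y_t+(v*Y)_t-P(t)\big)\tag{7}$$
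over $v\in V$ and polynomials $P$ of degree at most $\nu$. Put $\widehat b=\delta+\widehat v$. Let $\widehat a_0,\dots,\widehat a_L$ be the first Taylor coefficients of $1/\sum_j\widehat b_jz^j$, and set $\widehat a_j=0$ for $j>L$.

*Second stage.* Fix an integer $M>6/\alpha$. Let $I_k=\{kM+1,\dots,kM+M\}$, and define $k(t)$ by $t\in I_{k(t)}$. For $y\in\mathbf R^M$, let $\mathcal M(y)$ be the midpoint of the set of minimizers of $\mu\mapsto\sum_i\rho(y_i-\mu)$. Put
$$Z=\widehat b*Y,\qquad\widehat\xi_t=Z_t-\mathcal M(Z_i:i\in I_{k(t)}).$$
With $X_i=(((x_i-x_0)/h)^k)_{0\le k\le\nu}$ and $K_i=K((x_i-x_0)/h)$, let $\mathbf w_i=(\sum_jK_jX_jX_j')^{-1}K_iX_i$ be the local polynomial weights. We estimate $\theta=(h^km^{(k)}(x_0)/k!)_{0\le k\le\nu}$ by
$$\widehat\theta=\sum_i\mathbf w_i\{Y_i-(\widehat a*\widehat\xi)_i\}.\tag{8}$$
Its first coordinate is $\widehat m(x_0)$. For large $n$, both stages use only $Y_1,\dots,Y_n$.

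Let $B_n=\sum_i\mathbf w_im(x_i)-\theta=O(h^s)$ be the usual smoothing bias, and set
$$\zeta_k=\mathcal M(\xi_i:i\in I_k),\qquad\mathbf c_t=\sum_i\mathbf w_ia_{i-t},\qquad\Sigma_n=\sum_t\mathbf c_t\mathbf c_t',\qquad\sigma_n=\frac{S(N)}{\sqrt N}.$$
Thus $\Sigma_n$ is the covariance matrix that the linear smoother would have if the innovations had unit variance.

**Theorem 1** *Assume conditions 1–4 with $k_0\ge p+5$, and (6). Uniformly over $m\in\mathcal H$ and $a\in\mathcal A(C_0)$,*
$$\widehat\theta-\theta=B_n+\sum_t\mathbf c_t\zeta_{k(t)}+O_p\big(R_n+S(n)/n\big).\tag{9}$$
*The eigenvalues of $\Sigma_n$ have exact order $\sigma_n^2$, the sum in (9) is $O_p(\sigma_n)$, and $\sigma_\rho^2=M\,E\zeta_0^2\in(0,\infty)$. If $R_n=o(\sigma_n)$, then*
$$\Sigma_n^{-1/2}(\widehat\theta-\theta-B_n)\longrightarrow^dN(0,\sigma_\rho^2I).\tag{10}$$

**Theorem 2** *There is an $\eta>0$, depending only on $\alpha,\beta,s$, such that the following hold under conditions 1–4 with $k_0\ge p+5$.*

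(i) *Let $N\asymp N_*$. For any $\omega_n\to\infty$, one can choose $L$ and $\tau$ so that, uniformly over $\mathcal H\times\mathcal A(C_0)$,*
$$\widehat m(x_0)-m(x_0)=O_p(r_{1n}+\omega_nr_{2n}).$$

(ii) *If $N\to\infty$, $N=O(N_*)$ and $r_{2n}=o(\sigma_n)$, one can choose $L$ and $\tau$ so that (10) holds. This covers $N\asymp N_*$ whenever $r_{2n}=o(r_{1n})$.*

**Remark 1** Take $s=2$. If $K$ is symmetric and $m''$ is continuous at $x_0$, then $B_n=\frac12h^2m''(x_0)(\int u^2K(u)du,\,0)'+o(h^2)$, as for the estimator of Chan and Zhang (2009). In both stable regimes of (2) we have $\gamma>\gamma_0$ and $\beta-1/\alpha\ge\gamma_0$. The second exponent in (3) equals $xy/(x+y)$ with $x=\beta-1/\alpha$ and $y=2+1/\alpha$. Hence both exponents in (3) strictly exceed $2\gamma_0/(2+\gamma_0)$.

In particular, a normal limit at the rate $n^{-2/5}$ is obtained whenever
$$\beta>\max\Big\{1,\ \frac{4\alpha^2+10\alpha+5}{\alpha(8\alpha+5)}\Big\}.$$
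This threshold is below $2/\alpha$ for every $\alpha<2$. For $\alpha=1.1$ and $\beta=1.4$, a stable limit at a rate of about $n^{-0.298}$ is replaced by a normal limit at the rate $n^{-0.4}$.

For a given innovation law, let
$$\mathcal R_n(x)=\inf_{\widetilde m}\ \sup_{m\in\mathcal H,\ a\in\mathcal A(C_0)}P\{|\widetilde m-m(x_0)|>x\},$$
where the infimum is over all estimators based on $Y_1,\dots,Y_n$.

**Theorem 3** *Let $k_0$ be fixed and let $\mathcal A(C_0/2)$ be nonempty. For some $c>0$:*

(i) $\liminf_n\mathcal R_n(cr_{2n})\ge1/8$;

(ii) *if $\xi_0$ has a density with finite Fisher information for location, then $\liminf_n\mathcal R_n(cr_{1n})\ge1/4$.*

*If moreover $k_0$ is as in Theorem 2, then $\lim_{\Lambda\to\infty}\limsup_n\mathcal R_n(\Lambda(r_{1n}+r_{2n}))=0$. Under all these assumptions, $r_{1n}+r_{2n}$ is therefore the minimax rate.*

**Remark 2** The term $r_{2n}$ is the cost of not knowing the filter. If the filter is known, take for $\widehat b$ its inverse truncated at $L=\lfloor n\min(x_0,1-x_0)/6\rfloor$. The proof of Theorem 1 then gives (9) with $R_n=q(n)\bar a(n)$, which is polynomially smaller than $r_{2n}$.

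**Remark 3** Chan and Zhang (2009) do not assume exact symmetry, invertibility or bounds on the differences of $a_j$. On the other hand, Theorems 1 and 2 need no innovation density, and they include $\alpha\le1$, $\beta=1$ and $\alpha\beta=2$. Our tuning depends on $s$, $q$ and $\bar a$, and adaptation to these is not considered. No limit law is claimed at the optimal bandwidth unless $r_{2n}=o(r_{1n})$.

## 3 Auxiliary lemmas

The assumptions of Theorem 1 are in force in this section. All bounds are uniform over $\mathcal H\times\mathcal A(C_0)$.

We use the theorems of Potter and Karamata (Bingham et al. 1987, Theorems 1.5.6 and 1.5.11) in the following form. Let $U$ be regularly varying with index $\iota$, with $U$ and $1/U$ locally bounded on $[1,\infty)$. For every $\epsilon>0$ and $y\ge x\ge1$, the ratio $U(y)/U(x)$ lies between $c(y/x)^{\iota-\epsilon}$ and $C(y/x)^{\iota+\epsilon}$. Also $\int_1^xU\le CxU(x)$ if $\iota>-1$, and $\int_x^\infty U\le CxU(x)$ if $\iota<-1$. In particular,
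$$x\bar a(x)\le CS(x),\qquad E\min(\xi_0^2,y^2)\le Cy^2\bar F(y)\quad(y>0).$$
Recall also that $x\bar F(\lambda q(x))\to\lambda^{-\alpha}$ for $\lambda>0$.

For an integer interval $J$, let $\|f\|_J$ be the $\ell^2$ norm on $J$. Let $[f]_J=\max|f|+L\max|\nabla f|$, using only points of $J$. Write $B(z)=1/A(z)=\sum b_jz^j$ and $\bar b_j=\sum_{i\le j}b_i$.

**Lemma 1** *For $j\ge1$,*
$$|b_j|\le C\bar a(j)/S(j)^2,\qquad|\bar b_j|\le C/S(j),\qquad|\nabla^pb_j|\le Cj^{-p}.\tag{11}$$
*Moreover $\|b\|_1\le C$, and there is $b^*\in\delta+V$ such that $u^*=b^**a-\delta$ satisfies $\max_{k\le7L}|u_k^*|\le C\bar a(L)/S(L)$.*

*Proof* Put $x=2/|1-z|$ and $S_k(x)=1+\int_1^xy^k\bar a(y)dy$. Then $x^{k+1}\bar a(x)\le CS_k(x)$. We first show that
$$|A^{(k)}(z)|\le CS_k(x),\qquad k\le p+3 .$$
Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Split the coefficients $j(j-1)\cdots(j-k+1)a_j$ with the factors $\chi(j/x)$ and $1-\chi(j/x)$. The first part contributes at most $CS_k(x)$. By (4) and Leibniz's rule, the $(k+2)$th differences of the second part vanish for $j\le x$ and are $O(j^{-2}\bar a(j))$ for $j>x$. Multiplying its series by $(1-z)^{k+2}$ shows that it contributes at most
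$$Cx^{k+2}\sum_{j>x}j^{-2}\bar a(j)\le CS_k(x).$$

For $k\ge1$, $B^{(k)}$ is a linear combination of terms $A^{-j-1}\prod_{i=1}^jA^{(k_i)}$ with $\sum k_i=k$. Hölder's inequality gives $S_{k_i}\le S_k^{k_i/k}S^{1-k_i/k}$. Hence, for $0\le k\le p+3$,
$$|B^{(k)}(z)|\le CS_k(x)/S(x)^2\le Cx^k/S(x).$$

Now fix $k=p+3$. Suppose that $\Phi(z)=\sum\phi_jz^j$ satisfies $|\Phi^{(k)}(z)|\le U(x)$, where $U$ is regularly varying with index greater than one. Cauchy's formula on $|z|=1-1/j$ gives, for $j\ge k$,
$$j^k|\phi_j|\le C\int_1^{2j}U(x)x^{-2}dx\le CU(j)/j .$$
Apply this to $\Phi=B$ with $U=Cx^{k+1}\bar a(x)/S(x)^2$, which is permitted because $p>\beta$. Apply it also to $\Phi=(1-z)^\mu B$ with $U=Cx^{k-\mu}/S(x)$, for $\mu=-1$ and $\mu=p$. This proves (11) for $j\ge k$, and $|B|\le C_0$ takes care of smaller $j$. Since $\int_1^\infty\bar a/S^2\le1$, we get $\|b\|_1\le C$.

On each cell, let $b^*$ interpolate $b$ at the first $p$ points, or at all points if there are fewer. A cell starting at $j_0$ has diameter at most $2j_0n^{-\alpha\eta/4}$. By Newton's interpolation formula and (11), the error is at most $Cn^{-p\alpha\eta/4}\le Cn^{-\beta-2}$. Using (11) for $j>L$, we obtain $\sup_j|b_j^*-b_j|\le C\bar a(L)/S(L)^2$. Finally, $u^*=(b^*-b)*a$ and $\sum_{j\le7L}|a_j|\le CS(L)$. □

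**Lemma 2** *Let $v$ be supported on $[0,L]$ and put $u=v*a$. For every sequence $f$,*
$$\Big|\sum_{j=0}^Lv_jf_j\Big|\le\frac{C\sqrt L}{S(L)}\,\|u\|_{[0,2L]}\,[f]_{[0,L]}.\tag{12}$$
*Furthermore, $\|u\|_{[0,7L]}\le C\|u\|_{[0,2L]}$.*

*Proof* Redefine $f_j=f_L(2-j/L)_+$ for $j>L$. Since $v=u*b$, summation by parts gives
$$\sum_jv_jf_j=\sum_{i=0}^{2L}u_i\sum_{j=0}^{2L}\bar b_j(f_{i+j}-f_{i+j+1}).$$
The differences are at most $[f]_{[0,L]}/L$, and $\sum_{j\le2L}|\bar b_j|\le CL/S(L)$. This proves (12).

For $k>2L$ take $f_j=a_{k-j}$, so that $[f]_{[0,L]}\le C\bar a(L)$. Then (12) gives $|u_k|\le CL^{-1/2}\|u\|_{[0,2L]}$, and the second claim follows. □

Given an integer $t_1$, write $W=W(t_1)$ and $W^+=(t_1-3L,t_1+3L]$. On $W^+$ we have
$$\varepsilon=a*\xi'+g,\qquad\xi_i'=\xi_iI(t_1-4L<i\le t_1+3L),\qquad g_t=\sum_{i\le t_1-4L}a_{t-i}\xi_i.\tag{13}$$

**Lemma 3** *Let $z_i$ be nonrandom vectors in a Hilbert space.*

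(i) *If at most $C\ell$ of them are nonzero, then $\|\sum z_i\xi_i\|=O_p\big(q(\ell)\ell^{-1/2}(\sum\|z_i\|^2)^{1/2}\big)$, uniformly in the $z_i$.*

(ii) *For $x>0$, $P(\|\sum z_i\xi_i\|>x)\le C\sum\bar F(x/\|z_i\|)$.*

(iii) *In (13), $[g]_{W^+}=O_p(q(L)\bar a(L))$.*

*Proof* For (i), truncate at $\Lambda q(\ell)$. For large $\Lambda$, this changes the sum only with small probability. The truncated variables are centred and have variance at most $C\Lambda^2q(\ell)^2/\ell$.

For (ii), truncate $\xi_i$ at $x/\|z_i\|$ and apply Chebyshev's inequality.

For (iii), use the Hilbert norm
$$\|f\|_\circ^2=\sum_{k=0}^2L^{2k-1}\sum_t|\nabla^kf_t|^2$$
on $W^+$. A sequence is bounded by the average of its absolute values plus its total variation, so $[f]_{W^+}\le C\|f\|_\circ$. For $i=t_1-3L-j$ with $j\ge L$, (4) gives $\|a_{\cdot-i}\|_\circ\le C\bar a(j)$. Choose $\alpha'<\alpha$ and $\beta'<\beta$ with $\alpha'\beta'>1$. By (ii), for large $\Lambda$,
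$$P\{\|g\|_\circ>\Lambda q(L)\bar a(L)\}\le C\Lambda^{-\alpha'}L^{-1}\sum_{j\ge L}(j/L)^{-\alpha'\beta'}\le C\Lambda^{-\alpha'}.\qquad\square$$

**Lemma 4** *For every $\epsilon>0$ there is $\lambda>0$ such that, for large $n$, the following has probability at least $1-\epsilon$: some integer $T\in[\widehat T-L,\widehat T]$ satisfies $\lambda\le|\xi_T|/q(n)\le1/\lambda$.*

*Proof* Write $q=q(n)$. For small $\lambda_1$, we have $\max_{t\in\mathcal C}|\xi_t|>2\lambda_1q$ with probability close to one. The variables $Y_t-\xi_t$ are uniformly tight by Lemma 3(ii), and each is independent of $\xi_t$. Therefore
$$\sum_{t\in\mathcal C}P(|\xi_t|>2\lambda_1q,\ |Y_t-\xi_t|>\lambda_1q)\to0 .$$
So $|Y_{\widehat T}|>\lambda_1q$ with probability close to one.

If $|\xi_{t-j}|\le\lambda q$ for all $0\le j\le L$, then
$$Y_t=m(x_t)+\sum_{j\le L}a_j\xi_{t-j}I(|\xi_{t-j}|\le\lambda q)+\sum_{j>L}a_j\xi_{t-j}.$$
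By Chebyshev's inequality, the first sum exceeds $\lambda_1q/3$ in modulus for some $t\in\mathcal C$ with probability at most $C\lambda^{2-\alpha}\lambda_1^{-2}+o(1)$. For the second sum, Lemma 3(ii) bounds the corresponding probability by $C\sum_{j>L}(\bar a(j)/\lambda_1)^{\alpha'}$. This tends to zero if $1/\beta<\alpha'<\alpha$. Taking $\lambda$ small, and using $\max_{1\le t\le n}|\xi_t|=O_p(q)$, completes the proof. □

The next lemma is the main estimate.

**Lemma 5** *Let $\widehat u=\widehat b*a-\delta$. Then $\|\widehat u\|_{[0,7L]}=O_p(\kappa/q(n))$.*

*Proof* *Step 1: reduction to a fixed window.* For $T$ as in Lemma 4, $\widehat t$ is one of the two multiples of $L$ in $(T-L,T+L]$. Also, $\sum_{T=1}^nP(|\xi_T|\ge\lambda q(n))$ is bounded. By a union bound, it suffices to prove the assertion for the minimizer of (7) on a nonrandom window $W(t_1)$, conditionally on $\xi_T=y$. The bound must be uniform over the relevant pairs with $t_1-L\le T<t_1+L$, and over $\lambda\le|y|/q(n)\le1/\lambda$.

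We work under this conditioning, and constants may now depend on $\lambda$. Let $\xi^\circ$ be $\xi'$ with its $T$th entry set to zero.

Let $D=\dim V+\nu+1$. For large $n$, $D\le n^{\alpha\eta/3}$. The function $x^{s+1/2}/S(x)$ has index greater than one, so (5) and (6) give $\kappa\ge cL/N_*\ge cn^\eta$. Consequently, for large $n$,
$$\sqrt D\,q(L)/q(n)\le Cn^{-\eta/6},\qquad D\bar F(\tau/2)\le n^{-\alpha\eta/6}.\tag{14}$$

*Step 2: the approximation error.* Let $Q$ be the Taylor polynomial of degree $\nu$ of $t\mapsto m(t/n)$ at $t_1$. Put $f=m(\cdot/n)-Q+g$ on $W^+$. By condition 1 and Lemma 3(iii),
$$[f]_{W^+}=O_p\big((L/n)^s+q(L)\bar a(L)\big).$$
Hence, by (6),
$$L[f]_{W^+}/S(L)=o_p(q(n)).\tag{15}$$
On $W$ we have
$$b^**Y-b^**Q=\xi+e,\qquad e=b^**f+u^**\xi' .$$
Lemma 1 gives $\sum_{k\le2L}|(b^**a)_k|\le C$. The identity in the proof of Lemma 2 therefore gives $|(b^**f)_t|\le C[f]_{W^+}/S(L)$. By Lemma 3(i), $\|u^**\xi'\|_W=O_p(q(n)\|u^*\|_{[0,7L]})$. Thus
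$$\|e\|_W=O_p(\kappa).\tag{16}$$

*Step 3: the design.* After an affine change of parameters, (7) becomes $\sum_{t\in W}H(\xi_t+e_t+\Delta_t)$. The new parameter $\vartheta=(v,P)$ ranges over the same space, and the fitted filter is $b^*+v$. With $u=v*a$,
$$\Delta_t=P(t)+(v*(Y-Q))_t=P(t)+yu_{t-T}+(v*f)_t+(u*\xi^\circ)_t .$$
Give the parameter space the nonrandom Euclidean norm
$$|\vartheta|^2=q(n)^2\|u\|_{[0,2L]}^2+\|P\|_W^2 .$$
In orthonormal coordinates $\Delta_t=\mathbf d_t'\vartheta$, where $\mathbf d_t\in\mathbf R^D$ is a function of $\{\xi_i,i<t\}$.

Since $u_0=0$, the term $yu_{t-T}$ vanishes on the first $L$ points of $W$. For polynomials of degree at most $\nu$, the norm on these points is equivalent to $\|\cdot\|_W$, uniformly in $L$. Hence $\|P\|_W\le C\|P+yu_{\cdot-T}\|_W$. The window contains $T+1,\dots,T+2L$, so the triangle inequality and Lemma 2 give
$$c|\vartheta|\le\|P+yu_{\cdot-T}\|_W\le C|\vartheta|.$$

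The other two terms of $\Delta$ are small, uniformly in $\vartheta$. By (12) and (15),
$$\max_{t\in W}|(v*f)_t|=o_p(L^{-1/2})|\vartheta| .$$
Next, take a basis of $V$ whose images $u^{(j)}$ are orthonormal in $\|\cdot\|_{[0,2L]}$. Lemmas 2 and 3(i) give $\sum_j\|u^{(j)}*\xi^\circ\|_W^2=O_p(Dq(L)^2)$. By the Cauchy–Schwarz inequality and (14),
$$\|u*\xi^\circ\|_W=O_p(n^{-\eta/6})|\vartheta| .$$
Finally, $|P(T)|\le CL^{-1/2}\|P\|_W$. It follows that $|\mathbf d_T|=O_p(n^{-\eta/6})$ and that, with probability tending to one,
$$c|\vartheta|\le\|\Delta\|_W\le C|\vartheta|\ \text{ for all }\vartheta,\qquad\sum_{t\in W}|\mathbf d_t|^2\le C_2D.\tag{17}$$

*Step 4: the score.* Put $\bar{\mathbf d}_t=\mathbf d_tI(\sum_{i\in W,\,i\le t}|\mathbf d_i|^2\le C_2D)$. These vectors are predictable, and they equal $\mathbf d_t$ on the event (17). By symmetry, (6) and (14),
$$E\Big|\sum_{t\ne T}\bar{\mathbf d}_t\psi(\xi_t)\Big|^2\le CD\tau^2\bar F(\tau)=o(\kappa^2),$$
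$$E\sum_{t\ne T}|\bar{\mathbf d}_t|^2I(|\xi_t|>\tau/2)\le CD\bar F(\tau/2)\to0 .$$
Also $\tau|\mathbf d_T|=o_p(\kappa)$ by (6). Therefore
$$\Big|\sum_{t\in W}\mathbf d_t\psi(\xi_t)\Big|=o_p(\kappa),\qquad\sum_{t\in W}|\mathbf d_t|^2I(|\xi_t|>\tau/2)=o_p(1).\tag{18}$$

*Step 5: convexity.* Fix $\Lambda$ and let $|\vartheta|=\Lambda\kappa$. By (16), (17) and $\kappa=o(\tau)$, with probability tending to one we have $|e_t|+|\Delta_t|\le\tau/2$ for all such $\vartheta$ and all $t\in W$. The loss $H$ is convex, it is quadratic on $[-\tau,\tau]$, and $\psi$ is 1-Lipschitz. Hence, by (17) and (18),
$$\begin{aligned}\sum_{t\in W}\{H(\xi_t+e_t+\Delta_t)-H(\xi_t+e_t)\}&\ge\sum_t\psi(\xi_t+e_t)\Delta_t+\frac12\sum_t\Delta_t^2I(|\xi_t|\le\tau/2)\\&\ge-\{C\|e\|_W+o_p(\kappa)\}|\vartheta|+\{c-o_p(1)\}|\vartheta|^2 .\end{aligned}$$
For large $\Lambda$, this is positive on the whole sphere with probability close to one. By convexity, every minimizer then lies inside the sphere.

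Thus $\|(\widehat b-b^*)*a\|_{[0,2L]}=O_p(\kappa/q(n))$. Lemma 2 extends the bound to $[0,7L]$, and Lemma 1 gives $\|u^*\|_{[0,7L]}\le C\kappa/q(n)$. □

**Lemma 6** *The variables $\zeta_k$ are i.i.d. and symmetric, with $0<E\zeta_0^2<\infty$. For $y,e\in\mathbf R^M$,*
$$\min_ie_i\le\mathcal M(y+e)-\mathcal M(y)\le\max_ie_i .\tag{19}$$

*Proof* The largest minimizer is $\mu_+(y)=\sup\{\mu:\sum\varphi(y_i-\mu)\ge0\}$, and the smallest is $-\mu_+(-y)$. So $\mathcal M$ is odd, translation equivariant and nondecreasing in each coordinate. This gives (19) and the symmetry. It also shows that $\zeta_0$ is unbounded, hence nondegenerate.

Choose $C$ with $\varphi(-C)\le-\varphi(\infty)/2$. If $\mathcal M(y)>x$, then $\sum\varphi(y_i-x)\ge0$, so at least $M/3$ coordinates exceed $x-C$. Thus $P(\zeta_0>x)\le2^M\bar F(x-C)^{M/3}$ for $x>C$. Since $\alpha M/3>2$, the variance is finite. □

## 4 Proofs of main results

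*Proof of Theorem 1.* Fix a unit vector $\lambda$ and write $w_i=\lambda'\mathbf w_i$, $c_t=\lambda'\mathbf c_t$ and $\widehat c_t=\sum_iw_i\widehat a_{i-t}$. All bounds below are uniform in $\lambda$.

The matrix $N^{-1}\sum K_iX_iX_i'$ has a positive definite limit, and $\sum\mathbf w_iX_i'=I$. Hence $w_i=0$ for $|i-nx_0|>N$, and
$$\|w\|_\infty+\|\nabla w\|_1\le C/N,\qquad\|w\|_2^2\ge c/N.\tag{20}$$

We first invert the estimated filter. By (6), $\sqrt L\kappa/q(n)=O(1)$. So Lemma 5 gives $\|\widehat u\|_{[0,L]}\le\Lambda L^{-1/2}$ with probability close to one, for large $\Lambda$. On this event, the Cauchy–Schwarz inequality gives
$$\sum_{j=1}^L|\widehat u_j|e^{-2\Lambda^2j/L}\le1/2 .$$
By the Neumann series, the coefficients of the inverse of $\delta+\widehat u$ at lags $0,\dots,L$ have absolute sum at most $2e^{2\Lambda^2}$. At these lags, $\widehat a*(\delta+\widehat u)=a$ and $\widehat b=b*(\delta+\widehat u)$. Consequently,
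$$\|\widehat b\|_1=O_p(1),\qquad\|\widehat c\|_1\le C\|\widehat a\|_1=O_p(S(L)).$$
Using $a-\widehat a=\widehat a*\widehat u$ on $[0,L]$, we also get
$$\|c-\widehat c\|_2\le C\|\widehat a\|_1\|\widehat u\|_{[0,L]}+C\sqrt L\,\bar a(L)=O_p\big(\sqrt LR_n/q(L)\big).\tag{21}$$

Now use (13) with $t_1=\lfloor nx_0\rfloor-L$. For large $n$, the blocks meeting the support of $\widehat c$ lie in $W$. The filter $\widehat b$ depends only on $\xi_i$ with $i\le nx_0/2+3L$, so it is independent of $\xi'$. From (8),
$$\lambda'(\widehat\theta-\theta-B_n)=\sum_t(c_t-\widehat c_t)\xi_t+\sum_t\widehat c_t(\xi_t-\widehat\xi_t).\tag{22}$$

In the first sum, the terms with $t\le t_1-4L$ add up to $\sum w_ig_i$, which is $O_p(q(L)\bar a(L))$ by Lemma 3(iii). The other terms add up to $O_p(R_n)$, by (21) and Lemma 3(i) applied conditionally on $\widehat b$. So the first sum is $O_p(R_n)$.

For the second sum, put $f=m(\cdot/n)+g$. On $W$ we have $Z=\xi+\widehat u*\xi'+\widehat b*f$. By (19), $|\xi_t-\widehat\xi_t-\zeta_{k(t)}|$ is at most the oscillation of $Z-\xi$ over $I_{k(t)}$. With $\Gamma_t=\sum_{i\in I_{k(t)}}|\widehat c_i|$, this gives
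$$\Big|\sum_t\widehat c_t(\xi_t-\widehat\xi_t-\zeta_{k(t)})\Big|\le2\sum_{t\in W}\Gamma_t|(\widehat u*\xi')_t|+M\|\widehat c\|_1\|\widehat b\|_1\max_{W^+}|\nabla f|.\tag{23}$$
Since $m$ is Lipschitz, the last term is
$$O_p\big(S(L)\{n^{-1}+q(L)\bar a(L)/L\}\big)=O_p(S(n)/n+R_n).$$
For the other term, condition on $\widehat b$. Apply Lemma 3(i) to $z_i=(\widehat u_{t-i})_{t\in W}$ in the $\ell^2$ space with weights $\Gamma_t$. Here $\sum\|z_i\|^2\le\|\Gamma\|_1\|\widehat u\|_{[0,7L]}^2$ and $\|\Gamma\|_1=M\|\widehat c\|_1$. By the Cauchy–Schwarz inequality and Lemma 5, that term is
$$O_p\big(S(L)\,q(L)L^{-1/2}\,\kappa/q(n)\big)=O_p(R_n).$$

It remains to replace $\widehat c$ by $c$ in $\sum\widehat c_t\zeta_{k(t)}$. The blocks contained in $W$ are independent of $\widehat b$, and $\widehat c$ vanishes on all other blocks. A conditional variance bound for the former and an unconditional one for the latter give
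$$\sum_t(\widehat c_t-c_t)\zeta_{k(t)}=O_p\big(\sqrt LR_n/q(L)\big)=o_p(R_n).$$
Together with (22) and (23), this proves (9).

We turn to the leading term. Splitting $a$ at lag $N$ gives
$$\|c\|_2\le CS(N)\|w\|_2+C\sqrt N\,\bar a(N)\|w\|_1\le C\sigma_n .$$
By (20), the Fourier transform of $w$ has modulus at most $C/(N|\omega|)$ on $[-\pi,\pi]$. So for large $\Lambda$, its squared integral over $|\omega|\le\Lambda/N$ is at least $c/N$. On that interval, (4) gives $|A(e^{\mathrm i\omega})|\ge cS(N)$ almost everywhere. Parseval's identity yields $\|c\|_2\ge c\sigma_n$, which proves the claim about $\Sigma_n$.

Furthermore,
$$\|\nabla c\|_2\le\|\nabla w\|_1\|a\|_2\le C/N=o(\sigma_n),\qquad\|c\|_\infty^2\le2\|c\|_2\|\nabla c\|_2=o(\sigma_n^2).$$
The block sums $\bar c_k=\sum_{t\in I_k}c_t$ therefore satisfy $\sum\bar c_k^2\sim M\|c\|_2^2$ and $\max|\bar c_k|=o(\|c\|_2)$. By Lemma 6, $\sum\bar c_k\zeta_k=O_p(\sigma_n)$, and Lindeberg's theorem gives
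$$\sum_k\bar c_k\zeta_k\big/\|c\|_2\longrightarrow^dN(0,\sigma_\rho^2)$$
along every sequence of unit vectors $\lambda$. Finally, $S(n)/n=o(n^{-1/2})=o(\sigma_n)$. The Cramér–Wold device now gives (10). □

*Proof of Theorem 2.* We may assume that $\omega_n\le\log n$. Put
$$L_1=L_*\omega_n^{-1/\beta},\qquad L_2=n^\eta N_*,\qquad L=\lceil\max(L_1,L_2)\rceil,\qquad\tau=\kappa\log n .$$
Both $N_*$ and $L_*$ are polynomially smaller than $n$, so $L\le n^{1-\eta}$ for small $\eta$. By (5), and for small $\eta$,
$$\frac{L_1(L_1/n)^s}{S(L_1)}=o\Big(\frac{q(n)L_*\bar a(L_*)}{S(L_*)}\Big)=o(q(n)),$$
$$\frac{L_2(L_2/n)^s}{S(L_2)}\le Cn^{\eta(s+1)}\sqrt{N_*}=o(q(n)).$$
The last step uses $\alpha<2$. Thus (6) holds.

The function $q\bar a$ has index in $(-\beta,0)$, so $q(L)\bar a(L)\le C\omega_nr_{2n}$. Also, after decreasing $\eta$ if necessary,
$$\frac{q(L_1)(L_1/n)^s}{q(n)}\le Cr_{2n},\qquad\frac{q(L_2)(L_2/n)^s}{q(n)}=n^{\eta s}\frac{q(L_2)}{q(n)}\,r_{1n}=o(r_{1n}).$$
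Hence $R_n=O(\omega_nr_{2n})+o(r_{1n})$.

If $N\asymp N_*$, then $h^s\asymp\sigma_n\asymp r_{1n}$, and (i) follows from (9). Under the assumptions of (ii) we have $r_{1n}=O(\sigma_n)$. Letting $\omega_n$ grow slowly enough gives $R_n=o(\sigma_n)$, and (10) applies. □

*Proof of Theorem 3.* We use two standard facts (Tsybakov 2009, Sect. 2.4). Total variation distance is at most Hellinger distance, and squared Hellinger distance is subadditive over products. For a density with finite Fisher information, a shift by $x$ has squared Hellinger distance at most $Cx^2$. Shifting i.i.d. variables with such a density by a sequence $y$ therefore changes their joint law by at most $C\|y\|_2$ in total variation.

(i) Let $L=\lfloor L_*\rfloor$ and $a^0\in\mathcal A(C_0/2)$. Take a smooth $\phi$ supported in $[1,2]$ and equal to one on $[5/4,7/4]$. Put
$$a_j^1=a_j^0+\epsilon\bar a(L)\phi(j/L).$$
The $k$th differences of the perturbation are at most $C\epsilon j^{-k}\bar a(j)$ for $k\le k_0$. With $x=2/|1-z|$, summation by parts bounds its transfer function by $C\epsilon\bar a(L)\min(L,x)\le C\epsilon S(x)$. So $a^1\in\mathcal A(C_0)$ for small $\epsilon$.

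Define the smooth random function
$$F(y)=\sum_{i=-2L}^n\phi(y-i/L)\xi_i,\qquad\text{and put}\quad\mu(x)=\epsilon\bar a(L)F(nx/L).$$
For $1\le t\le n$, we have $(a^1*\xi)_t=(a^0*\xi)_t+\mu(x_t)$. Let $r=\nu+3$, and let $\|\cdot\|_{(r)}$ be the $L^2$ Sobolev norm of order $r$ on $\mathbf R$. Lemma 3(i), which uses only the law of $\xi_0$, gives $\|F\|_{(r)}=O_p(q(n))$.

At least $L/3$ of the coefficients in $F(nx_0/L)$ equal one. For independent symmetric summands, Lévy's inequality states that $P(\max|U_i|>x)\le2P(|\sum U_i|>x)$. Since $q(L)\bar a(L)\sim r_{2n}$, there is $c_1>0$ such that, for large $n$,
$$P\{|\mu(x_0)|>2c_1\epsilon r_{2n}\}\ge1/3.\tag{24}$$

We next construct a prior on $\mathcal H$ that hides $\mu$. Take a smooth $\chi$ supported in $(-1,1)$ with $\sum_{k\in\mathbf Z}\chi(y-k)^2=1$. Let $e_1,e_2,\dots$ be the real orthonormal trigonometric basis of period two, ordered by frequency. Put $\chi_{kj}(y)=\chi(y-k)e_j(y)$ and $F_{kj}=\int F\chi_{kj}$. Expanding each $\chi(\cdot-k)F$ in its Fourier series gives
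$$F=\sum_{k,j}F_{kj}\chi_{kj},\qquad\sum_{k,j}j^{2r}F_{kj}^2\le C\|F\|_{(r)}^2 .$$
Let $U_{kj}$ be i.i.d., independent of $\xi$, with density $\cos^2(\pi u/2)$ on $[-1,1]$. This density has finite Fisher information. Set
$$m(x)=\epsilon_1(L/n)^s\sum_{k,j}j^{-r}U_{kj}\chi_{kj}(nx/L).$$
As a function of $nx/L$, the sum has derivatives up to order $\nu+1$ bounded by a nonrandom constant. So $m\in\mathcal H$ for a small fixed $\epsilon_1$.

Adding $\mu$ to $m$ shifts $U_{kj}$ by
$$\frac{\epsilon\bar a(L)}{\epsilon_1(L/n)^s}\,j^rF_{kj},\qquad\text{where}\quad\frac{\bar a(L)}{(L/n)^s}\sim\frac1{q(n)} .$$
Conditioning on $\xi$, we find that the laws of $(m+\mu,\xi)$ and $(m,\xi)$ differ in total variation by at most
$$E\min\Big\{1,\ \frac{C\epsilon\|F\|_{(r)}}{\epsilon_1q(n)}\Big\}.$$
Fix $\epsilon$ so small that this is at most $1/12$ for large $n$.

Given an estimator, let $\Phi(m,\xi)$ be its error at $x_0$ when the data are $m(x_t)+(a^0*\xi)_t$. This is defined for every continuous $m$. Under $(m,a^1)$ the error is $\Phi(m+\mu,\xi)+\mu(x_0)$. Let $\pi_n$ be the supremum over $\mathcal H\times\mathcal A(C_0)$ of the probability that the absolute error exceeds $c_1\epsilon r_{2n}$. By (24),
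$$\frac13\le P\{|\Phi(m+\mu,\xi)|>c_1\epsilon r_{2n}\}+P\{|\Phi(m+\mu,\xi)+\mu(x_0)|>c_1\epsilon r_{2n}\}\le\Big(\pi_n+\frac1{12}\Big)+\pi_n .$$
Hence $\pi_n\ge1/8$.

(ii) Fix $a\in\mathcal A(C_0)$ with inverse $b$. Put $N=N_*$ and $h=N/n$. Compare $m_0=0$ with
$$m_1(x)=\epsilon h^s\phi\big(3/2+(x-x_0)/h\big).$$
For small $\epsilon$, $m_1\in\mathcal H$, and $m_1(x_0)=\epsilon r_{1n}$.

Let $f_t=m_1(t/n)$ for $1\le t\le n$, and $f_t=0$ otherwise. Passing from $m_0$ to $m_1$ has the same effect on the data as shifting $\xi_t$ by $(b*f)_t$ for $1\le t\le n$. The Fourier transform of $f$ is bounded by $C\epsilon h^s\min(N,1/|\omega|)$. By (4), Parseval's identity and $2d<1$,
$$\|b*f\|_2^2\le C\epsilon^2h^{2s}\Big\{\frac N{S(N)^2}+\int_1^N\frac{dy}{S(y)^2}\Big\}\le C\epsilon^2h^{2s}\frac N{S(N)^2}\le C\epsilon^2 .$$
For small $\epsilon$, the two laws of the data are thus within $1/2$ in total variation. Under at least one of them, any estimator errs by more than $\epsilon r_{1n}/3$ with probability at least $1/4$.

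For the last assertion, suppose that $\mathcal R_{n_k}(\Lambda_k(r_{1n_k}+r_{2n_k}))$ stays bounded away from zero for some increasing sequences $n_k,\Lambda_k\to\infty$. This contradicts Theorem 2(i), applied with a sequence $\omega_n\to\infty$ such that $\omega_{n_k}=\sqrt{\Lambda_k}$. □
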